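# Emergence of model collapse from the final denoising step of diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion models trained recursively on a mixture of real data and their own samples. In tractable parametric models, collapse is prevented by any fixed fraction of fresh real data, or by keeping all past data. We show that neither safeguard suffices for a diffusion model that ends with the usual denoising step, even if training and simulation are exact and each single fit is consistent. For every smooth positive density on a torus of any dimension, the critical fraction of real data is $1-\sqrt e/2\approx17.6\%$, whether past data are discarded or accumulated. Above it, the total variation error vanishes uniformly over super-polynomially many generations. Below it, sampling noise grows at one selected wavelength until the error is of constant order, at a generation that we determine. Halving the denoising step lowers the critical fraction to zero. The proof adapts the instability analysis of mean-field transformers by Bruno, Pasqualotto and Agazzi (2025).

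## 1 Introduction

Generative models are increasingly trained on data produced by their predecessors. This feedback can degrade them, a phenomenon called model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Two safeguards are commonly proposed: add fresh real data at every generation, or accumulate the data of all generations.

Both are well understood in parametric settings. Gerstgrasser et al. (2024) prove that accumulation keeps the error bounded in linear regression, and report similar behavior in experiments that include diffusion models. For general learners there is a simple argument in favor of fresh data. If a fraction $\alpha$ of the data is real and each fit has error at most $\varepsilon$, then the total error never exceeds $\varepsilon/\alpha$. This argument assumes that the learner stays accurate on the distributions that the loop creates. For a nonparametric learner, that is the point at issue.

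This leaves the following question open. *If a diffusion model learns the real distribution consistently, does a positive fraction of real data, or accumulation, keep it consistent across generations? If not, how much real data is needed?* We answer it for the exactly trained model.

**Contributions.** The sampler stops at a small noise level $\sigma$ and then takes a denoising step of strength $\tau$. The usual choice is $\tau=1$.

1. We find the critical fraction $\alpha_*(\tau)$ of real data. It does not depend on the density, on the dimension, or on whether data accumulate. It is zero for $\tau\le1/2$, and $\alpha_*(1)=1-\sqrt e/2$.
2. Below the threshold, we prove matching upper and lower bounds on the growth of the error and identify its wavelength. The error reaches constant order after logarithmically many generations if data are replaced, and after polynomially many if they accumulate.
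3. If data are replaced, we show that the loop never regains its initial accuracy in time average.

**Related works.** Bertrand et al. (2024) prove local stability of iterated maximum likelihood given enough real data. Dey and Donoho (2024) extend the benefit of accumulation to exponential families, and Turgeman and Tirer (2026) show that iterated Gaussian estimation can avoid collapse even as the real fraction vanishes. Barzilai and Shamir (2025) prove consistency of maximum likelihood under accumulation for regular families, and construct special families where it fails. Kazdan et al. (2025) study kernel density estimators, whose blur builds up across generations.

For diffusion models, Fu et al. (2024) bound the propagation of total variation error. Khelifa et al. (2026a) relate the accumulated divergence to the score errors and the fresh-data fraction, and Khelifa et al. (2026b) study the limiting distribution and its spectrum. To our knowledge, neither the instability below nor its threshold has been identified before.

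The last step of the sampler is Tweedie's formula (Efron, 2011), as used by Saremi and Hyvärinen (2019), Song et al. (2021) and Karras et al. (2022). It is known that denoising acts as a backward heat flow (Sonoda and Murata, 2019), and that on smooth densities a half step removes the leading bias while a full step overshoots (Hyvärinen, 2024; Beyler and Bach, 2025). We study the effect of this overshoot on fluctuations under feedback.

Our method comes from Bruno, Pasqualotto and Agazzi (2025). They follow sampling fluctuations of a transformer model along the dominant unstable mode, first by linearization and then by the high-order scheme of Grenier (2000). Here there is no spectral gap, noise enters at every generation, and different regions leave the linear regime at different times.

**Structure of the paper.** Section 2 defines the loop. Section 3 treats the stable regime and Section 4 the unstable one. Section 5 concludes. Complete proofs are in the appendices.

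## 2 Framework and notation

Let $p$ be a positive $C^\infty$ density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\varphi_s$ be the Gaussian kernel with covariance $s^2I$. For a training measure $q$, the minimizer of the denoising score matching loss at level $s$ is $\nabla\log(\varphi_s*q)$. The exact reverse diffusion, run down to level $\sigma$, has law $\nu=\varphi_\sigma*q$. The last step then produces

$$
\mathcal D(q):=(\mathrm{id}+\tau\sigma^2\nabla\log\nu)_\#\,\nu,\qquad \tau\in[0,1].
$$

The case $\tau=0$ is plain early stopping. The case $\tau=1$ returns the posterior mean of the clean point, which is also the Euler step from level $\sigma$ to level $0$.

Fix $\alpha\in[0,1)$. Generation $k$ draws $n$ conditionally independent points from a law $\pi_k$, and $\hat\pi_k$ denotes their empirical measure. Starting from $\pi_0=p$ and $q_0=\hat\pi_0$, set

$$
\mu_k=\mathcal D(q_k),\qquad \pi_k=\alpha p+(1-\alpha)\mu_{k-1},\qquad q_k=(1-\gamma_k)q_{k-1}+\gamma_k\hat\pi_k .
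$$

Thus $\mu_k$ is the $k$-th model. We consider two schemes:

$$
\text{(R) replacement: }\gamma_k=1,\qquad\qquad \text{(A) accumulation: }\gamma_k=\frac1{k+1}.
$$

Their natural clock is $t_k=\sum_{i=1}^k\gamma_i$. It equals $k$ in (R) and $\log(k+1)+O(1)$ in (A).

We take $\sigma=n^{-\kappa}$ for any fixed $\kappa\in(0,1/d)$ and write $N=n\sigma^d$, so that $\sigma\to0$ and $N\to\infty$. The first model is then consistent: Lemmas A.2 and A.4 give

$$
\mathbb E\,\mathrm{TV}(\mu_0,p)\le C(\sigma^2+N^{-1/2}).
$$

We say that the loop *avoids collapse* if $\max_{k\le n^b}\mathbb E\,\mathrm{TV}(\mu_k,p)\to0$ for every fixed $b$. Throughout, $n$ is large, and positive constants $c,C$ may depend on $p,d,\tau,\alpha,\kappa$.

## 3 Stability results and the critical fraction

Perturb a constant density by a small wave of frequency $\omega/\sigma$. Adding noise multiplies its amplitude by $e^{-|\omega|^2/2}$, and denoising multiplies it by $1+\tau|\omega|^2$. The gain of one fit is therefore

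$$
G(\omega)=(1+\tau|\omega|^2)e^{-|\omega|^2/2}.
$$

For $\tau\le1/2$, its maximum is $G_*=1$. For $\tau>1/2$, the maximum is $G_*=2\tau e^{1/(2\tau)-1}>1$, attained where $|\omega|=\omega_*:=\sqrt{2-1/\tau}$. Define

$$
\alpha_*=1-\frac1{G_*},\qquad \lambda=(1-\alpha)G_*,\qquad 
\beta=\begin{cases}\log\lambda&\text{in (R)},\\ \lambda-1&\text{in (A)}.\end{cases}
$$

In both schemes, $\beta$ has the sign of $\alpha_*-\alpha$.

**Theorem 3.1 (Stability).** *Consider either scheme. Let $K=K_n\ge1$ and $\varepsilon_n=\sigma^2+\sqrt{\log(nK)/N}$.*

1. *If $\alpha>\alpha_*$ and $\varepsilon_n\to0$, then with probability at least $1-1/n$,*
$$\max_{k\le K}\mathrm{TV}(\mu_k,p)\le C\varepsilon_n .$$
2. *If $\alpha=\alpha_*$ and $(1+t_K)^{2d+2}\varepsilon_n\to0$, the same holds with the bound $C(1+t_K)^{d+1}\varepsilon_n$.*

In particular, if $\tau\le 1/2$, every positive fraction of real data suffices.

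## 4 Dynamic instability results

### 4.1 Instability: setup and discussion

Assume now that $\alpha<\alpha_*$, so that $\tau>1/2$ and $\beta>0$. The typical size of the amplified sampling noise will be

$$
a_k:=N^{-1/2}(1+t_k)^{-1/4}e^{\beta t_k}.
$$

We divide the evolution into three parts.

- **Linear phase.** While $a_k\le N^{-\eta}$, for a small $\eta>0$, the error is small everywhere and follows the linearized loop.
- **Quasi-linear phase.** The typical error grows to a constant. Some regions are fully nonlinear before this phase ends.
- **Late phase.** We no longer describe the trajectory, but we show that it cannot settle near $p$.

### 4.2 Instability: precise statements

**Theorem 4.1 (Growth of the error).** *Let $\alpha<\alpha_*$, in either scheme. There is $\delta>0$, independent of $n$, such that for all $k\le k_*:=\min\{k:a_k\ge\delta\}$,*

$$
c\,a_k-C\sigma^2\log n\ \le\ \mathbb E\,\mathrm{TV}(\mu_k,p)\ \le\ C\,(a_k+\sigma^2\log n).
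$$

*In particular $\liminf_n\mathbb E\,\mathrm{TV}(\mu_{k_*},p)>0$, where*

$$
k_*=\frac{\log N}{2\log\lambda}+\frac{\log\log N}{4\log\lambda}+O(1)\ \text{ in (R)},\qquad 
k_*\asymp\big(N\sqrt{\log N}\big)^{\frac1{2(\lambda-1)}}\ \text{ in (A)}.
$$

For example, take $\tau=1$ and $\alpha=0$. Replacement gives $k_*\approx2.59\log N$. Under accumulation, which retains the original real sample forever, $a_k$ grows like $k^{0.213\ldots}$ up to a logarithmic factor.

**Theorem 4.2 (Selected wavelength).** *In the same setting, for $k\le k_*$, the function $w_k=\varphi_\sigma*q_k-p$ satisfies $\mathbb E\|w_k\|_{L^1}\ge ca_k-C\sigma^2\log n$ and*

$$
\mathbb E\|(\sigma^2\Delta+\omega_*^2)w_k\|_{L^1}\le C\Big(a_k^2+\frac{a_k}{\sqrt{1+t_k}}+\sigma^2\log n\Big).
$$

So the growing error is, to leading order, a superposition of waves of length $2\pi\sigma/\omega_*$.

**Theorem 4.3 (Late phase).** *Let $\alpha<\alpha_*$ in scheme (R), and let $T=\lceil\beta^{-1}\log N\rceil$. For every $k\ge0$,*

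$$
\frac1{T+1}\sum_{j=k}^{k+T}\mathbb E\,\mathrm{TV}(\mu_j,p)\ \ge\ c\,(\log n)^{-4d-5}.
$$

By comparison, the first model has polynomially small error. Theorems 3.1 and 4.1 together answer the question of the introduction.

**Corollary 4.4.** *Scheme (A) avoids collapse if and only if $\alpha\ge\alpha_*$. Scheme (R) avoids collapse if $\alpha>\alpha_*$, and does not if $\alpha<\alpha_*$.*

### 4.3 Description of the proof

**Linear phase.** The bias of the learner may be much larger than the noise, but it is smooth. We absorb it into a deterministic approximate trajectory whose residual is smaller than the noise (Lemma C.1). The remaining error is close to a martingale sum of size $a_k$ (Lemma C.2 and Proposition C.3).

**Quasi-linear phase.** Smallness in the supremum norm is now lost. We retain an $L^1$ stability estimate, but its growth rate $L$ may be far larger than $\beta$. Following the use of Grenier's scheme by Bruno, Pasqualotto and Agazzi, we build an approximation with residual $a_k^{m+1}$, where $(m+1)\beta>L$. Each order of this construction consumes moments of the random field, and Lemma C.2 supplies all moments (Proposition C.4).

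**Late phase.** From an arbitrary state, we run two independent continuations. If both stayed close to $p$ on a large ball, their difference would follow the linearized loop and become large.

### 4.4 Higher ambient dimensions

Suppose that the data lie on $\mathbb T^d\times\{0\}\subset\mathbb T^d\times\mathbb R^{D-d}$, with $D>d$. The normal component of the score is $-y^\perp/\sigma^2$. With $\tau=1$, the last step returns exactly to the subtorus, and the tangential dynamics are those of Section 2. All our theorems then hold for every $D$. With $\tau<1$, already $\mu_0$ is singular with respect to $p$. For such data, the only strength $\tau\in[0,1]$ that is consistent in total variation has critical fraction $1-\sqrt e/2$.

## 5 Conclusions and future works

The final denoising step amplifies a band of frequencies, by a factor of up to $2/\sqrt e$ per fit. Fresh real data must damp this gain below one. Accumulation slows the growth but leaves the threshold unchanged.

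Our results concern the exact empirical score on a flat torus, with the same stopping level at every generation. A neural score or a coarse time discretization would change the gain. The error lives at length scale $\sigma$, and we claim no constant error in Wasserstein distance. We also do not determine the saturated state. It remains open whether the bound of Theorem 4.3 can be replaced by a constant.

# Appendix

## A Preliminary estimates

### A.1 Rescaling and norms

We measure lengths in units of $\sigma$, keeping the values of densities unchanged. The torus now has side $1/\sigma$, probability measures have mass $\sigma^{-d}$, and a sample point has mass $1/N$. The kernel $\varphi$ is the standard Gaussian, and

$$|\nabla p|\le C\sigma,\qquad|\nabla^2p|\le C\sigma^2 .$$

Functions and measures are extended periodically, and convolutions are over $\mathbb R^d$. We write $\langle f\rangle$ for the spatial average, so $\mathrm{TV}(\mu,p)=\frac12\langle|\mu-p|\rangle$. Set $\ell=\log N$ and

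$$
[w]=|w|+|\nabla w|+|\nabla^2w|,\qquad \|w\|_\infty=\sup\,[w],\qquad\|w\|_r=(\mathbb E\langle[w]^r\rangle)^{1/r}.
$$

Note that $\|w\|_\infty$ is random when $w$ is. Convolution with a finite measure is bounded in each of these norms by its total variation. We write $\Gamma(z)=Ce^{-|z|^2/4}$.

### A.2 The sampler

Let $\nu=\varphi*q$, $\Phi=\mathrm{id}+\tau\nabla\log\nu$ and $\mu=\Phi_\#\nu$. Then

$$
\varphi*\mu\,(x)=\int\varphi(x-\Phi(y))\,\nu(y)\,dy=G\nu(x)+Q(\nu)(x). \tag{1}
$$

Here $G\nu=\varphi*(\nu-\tau\Delta\nu)$ has multiplier $G(\omega)$, and

$$
Q(\nu)(x)=\int R\big(x-y;\nu(y),\nabla\nu(y)\big)dy,\qquad 
R(z;u,v)=u\,\varphi(z-\tau v/u)-u\,\varphi(z)+\tau v\cdot\nabla\varphi(z).
$$

Fix a smooth cutoff $\chi(u,v)\in[0,1]$, compactly supported in $\{u>0\}$, that equals $1$ when $\frac12\min p\le u\le2\max p$ and $|v|\le1$. Define $\tilde Q$ like $Q$, using $\tilde R=\chi R$. It makes sense on functions of any sign.

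We fix a small constant $\varepsilon_0>0$. It is chosen so that $\chi(\nu,\nabla\nu)=1$ wherever $[\nu-p]\le\varepsilon_0$, and so that Lemma A.2 holds.

**Lemma A.1.** *For smooth periodic $f,g$,*

$$
[\tilde Q(f)]\le\Gamma*|\nabla f|^2,\qquad
[\tilde Q(f)-\tilde Q(g)]\le\Gamma*\big(\min\{1,|\nabla f|+|\nabla g|\}\,[f-g]\big). \tag{2}
$$

*There is a constant $L_0$ such that, for all $m\ge1$, all $w$ with $p+w>0$, and all $y$,*

$$
\big\langle[Q(p+w)-\tilde Q(p+y)]\big\rangle\le L_0\langle[w-y]\rangle+C_m\langle[y]^m\rangle. \tag{3}
$$

*Proof.* The function $\tilde R$ and its first derivatives in $(u,v)$ vanish at $v=0$. Each derivative of $\tilde R$ is bounded by a multiple of $e^{-|z|^2/4}$. Taylor's formula gives (2).

For a Schwartz function $H$ we have $\int|H(z-s)-H(z)+s\cdot\nabla H(z)|\,dz\le C|s|$. Hence $\int[R(\cdot\,;u,v)]\,dz\le C|v|$ for all $u>0$. Since $|\nabla(p+w)|\le2[w]$ wherever $[w]>\varepsilon_0$, this yields

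$$
\big\langle[Q(p+w)-\tilde Q(p+w)]\big\rangle\le C\big\langle[w]\mathbf 1_{[w]>\varepsilon_0}\big\rangle .
$$

At a point where $[w]>\varepsilon_0$, either $[w]\le2[w-y]$, or $[y]\ge[w]/2>\varepsilon_0/2$. In the second case $[w]\le C_m[y]^m$. Combining this with the global Lipschitz bound in (2) proves (3), with $L_0$ independent of $m$. ∎

**Lemma A.2.** *Let $w=\nu-p$. The map $\Phi$ is a diffeomorphism of the torus. Wherever $[w](y)\le\varepsilon_0$, we have $|\Phi(y)-y|\le1$ and $c_0\le\mu(\Phi(y))\le C_0$. Moreover,*

$$
\tfrac12\langle|Gw+Q(\nu)|\rangle-C\sigma^2\ \le\ \mathrm{TV}(\mu,p)\ \le\ C\big(\sigma^2+\langle[w]\rangle\big). \tag{4}
$$

*Proof.* We have $\nabla\Phi(y)=(1-\tau)I+\tau\Sigma(y)$, where $\Sigma(y)$ is the covariance of the law proportional to $\varphi(y-x)q(dx)$ on $\mathbb R^d$. This matrix is positive definite, because a periodic measure is not supported on a hyperplane. So $\Phi$ is the gradient of a strictly convex function, and $\Phi-\mathrm{id}$ is periodic. It is therefore a diffeomorphism, with $\mu\circ\Phi=\nu/\det\nabla\Phi$.

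Where $[w]\le\varepsilon_0$,

$$|\nabla\log\nu|\le C(\sigma+[w]),\qquad|\nabla^2\log\nu|\le C(\sigma^2+[w]).$$

This gives the pointwise claims when $\varepsilon_0$ is small. By a change of variables,

$$\mathrm{TV}(\mu,p)=\big\langle(\nu-(p\circ\Phi)\det\nabla\Phi)_+\big\rangle .$$

The integrand is at most $C(\sigma^2+[w])$ where $[w]\le\varepsilon_0$. Elsewhere it is at most $\nu\le C[w]$. This proves the upper bound. For the lower bound, use $\langle|\mu-p|\rangle\ge\langle|\varphi*(\mu-p)|\rangle$, identity (1), and $|Gp-\varphi*p|\le C\sigma^2$. ∎

We adjust the constants so that also $c_0\le p\le C_0$.

### A.3 The linearized loop

Let $\nu_k=\varphi*q_k$, $w_k=\nu_k-p$, $\xi_k=\varphi*(\hat\pi_k-\pi_k)$ and $A=(1-\alpha)G$. Then $w_0=\varphi*p-p+\xi_0$, and by (1),

$$
w_k=(1-\gamma_k+\gamma_kA)w_{k-1}+\gamma_k\big(b+(1-\alpha)Q(p+w_{k-1})+\xi_k\big). \tag{5}
$$

The bias $b=\alpha(\varphi*p-p)+(1-\alpha)(Gp-p)$ satisfies $\|b\|_\infty\le C\sigma^2$. Define

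$$M_{j,k}=\prod_{i=j+1}^k(1-\gamma_i+\gamma_iA).$$

**Lemma A.3.** *Let $t=t_k-t_j$. The operator $M_{j,k}$ is convolution with a measure satisfying*

$$
\int d|M_{j,k}|\le C(1+t)^de^{\beta t},\qquad\int e^{|y|}\,d|M_{j,k}|(y)\le e^{Ct}.
$$

*Proof.* The multiplier is $h(A(\omega))$, where $h(s)=\prod_i(1-\gamma_i+\gamma_is)$ and $0\le A(\omega)\le\lambda$. The polynomial $h$ has nonnegative coefficients. Thus, on $[0,\lambda]$,

$$0\le h^{(l)}(s)\le h^{(l)}(\lambda)\le\Big(\frac t{\min(1,\lambda)}\Big)^l h(\lambda),\qquad h(\lambda)\le e^{\beta t}.$$

Since $A(\omega)$ is a Schwartz function, the chain rule bounds the $H^d(\mathbb R^d)$ norm of $h(A(\omega))-h(0)$ by $C(1+t)^de^{\beta t}$. By Cauchy–Schwarz, this also bounds the $L^1$ norm of its inverse Fourier transform. The remaining part of the measure is $h(0)\delta_0$.

For the second claim, the weighted norm is submultiplicative, and the $i$-th factor has norm at most $1+C\gamma_i$. ∎

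Comparison with an integral gives, for any fixed $D$ and $c>0$,

$$
\sum_{j\le k}\gamma_j(1+t_k-t_j)^De^{-c(t_k-t_j)}\le C. \tag{6}
$$

### A.4 Sampling noise

For a Schwartz function $H$, let $H^\circ$ be its periodization. Let $|H^\circ|_2$ and $|H^\circ|_\infty$ be its norms for Lebesgue measure on the torus.

**Lemma A.4.** *Let $E$ be a subset of the torus determined by the generations before $k$, and let $X=H*(\mathbf 1_E(\hat\pi_k-\pi_k))(x)$. Given those generations, $X$ is centered, with variance*

$$
\frac1N\int_EH^\circ(x-y)^2\pi_k(y)\,dy-\frac{\sigma^d}N\Big(\int_EH^\circ(x-y)\pi_k(y)\,dy\Big)^2. \tag{7}
$$

*If $\pi_k\le C_0$ on $E$, then conditionally*

$$
\mathbb Ee^{\theta X}\le\exp\big(C_0\theta^2|H^\circ|_2^2/N\big)\qquad\text{for }|\theta|\le N/(2|H^\circ|_\infty). \tag{8}
$$

*For arbitrary $\pi_k$, we have $\mathbb E\langle|H*(\hat\pi_k-\pi_k)|^2\rangle\le|H^\circ|_2^2/N$. In particular $\|\xi_k\|_1\le CN^{-1/2}$.*

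*Proof.* The variable $X$ is the centered sum of $n$ independent terms $N^{-1}\mathbf 1_E(Y)H^\circ(x-Y)$, where $Y$ has density $\sigma^d\pi_k$. This gives (7). The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives (8). Averaging (7) over $x$ gives the last claim. ∎

## B Stability: proof of Theorem 3.1

Let $\vartheta$ be the first $k$ with $\|w_k\|_\infty>\varepsilon_0$. By Lemma A.2, $\pi_k\le C_0$ for $k\le\vartheta$.

Apply (8) to the derivatives of $\varphi$ of order at most two, on a grid with polynomially many points in $n$. The grid suffices because all derivatives of $\xi_k$ up to order three are deterministically bounded by $C\sigma^{-d}$. Since $\log(nK)=o(N)$, a union bound shows that with probability at least $1-1/n$,

$$\|\xi_k\|_\infty\le C\sqrt{\log(nK)/N}\qquad\text{for all }k\le\min(K,\vartheta).$$

Let $\Lambda=\max_{k\le K}\sum_{j=0}^k\gamma_j\int d|M_{j,k}|\ge1$. By Lemma A.3 and (6), $\Lambda\le C$ if $\beta<0$, and $\Lambda\le C(1+t_K)^{d+1}$ if $\beta=0$. In both cases $\Lambda^2\varepsilon_n\to0$.

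On the event above, Duhamel's formula for (5) and the first bound in (2) give

$$
\|w_k\|_\infty\le C_1\Lambda\Big(\varepsilon_n+\max_{j<k}\|w_j\|_\infty^2\Big),\qquad k\le\min(K,\vartheta).
$$

By induction, $\|w_k\|_\infty\le2C_1\Lambda\varepsilon_n<\varepsilon_0$. Hence $\vartheta>K$, and (4) finishes the proof. ∎

## C Instability

In this appendix $\beta>0$. In Sections C.1–C.4, all indices satisfy $t_k\le\ell/\beta$, so there are only polynomially many of them. From the definition of $a_k$,

$$
a_j\le(1+t_k-t_j)^{1/4}e^{-\beta(t_k-t_j)}a_k\le Ca_k\quad(j\le k),\qquad a_{k+1}\le e^\beta a_k. \tag{9}
$$

### C.1 The smooth background

**Lemma C.1.** *There are deterministic functions $u_k$, with $u_0=\varphi*p-p$ and $\|u_k\|_\infty\le C\sigma^2\ell$, that satisfy (5) with $\xi_k$ replaced by a residual $r_k$ such that $\|r_k\|_\infty\le N^{-1}$.*

*Proof.* In this proof only, we use the original coordinates on $\mathbb T^d$. With $\tilde Q$ in place of $Q$ and no noise, (5) reads

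$$
u_k=(1-\alpha\gamma_k)u_{k-1}+\gamma_k\sigma^2\mathcal H(u_{k-1}),\qquad
\sigma^2\mathcal H(u):=b+(1-\alpha)\big((G-I)u+\tilde Q(p+u)\big).
$$

We claim that for every $s$, the map $\mathcal H$ is bounded and Lipschitz from bounded subsets of $C^{s+2}$ to $C^s$, uniformly in $\sigma$. For $b$ and $G-I$, this follows from Taylor's formula, as the kernels of $\varphi$ and $G$ are even and have integral one. For the last term,

$$\tilde Q(f)(x)=\int\tilde R\big(z;f(x-\sigma z),\sigma\nabla f(x-\sigma z)\big)dz,$$

$$\sigma^{-2}\tilde R(z;u,\sigma v)=\int_0^1(1-\theta)\,\partial_v^2\tilde R(z;u,\theta\sigma v)(v,v)\,d\theta .$$

For bounded $v$, every derivative of the last expression in $(u,v)$ has a Gaussian bound in $z$, uniformly in $\sigma$. The claim follows.

Set $u^0_k=0$. For $l\ge0$, define $u^{l+1}_0=\varphi*p-p$ and

$$u_k^{l+1}=(1-\alpha\gamma_k)u_{k-1}^{l+1}+\gamma_k\sigma^2\mathcal H(u_{k-1}^l).$$

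Since $\sum\gamma_k\le C\ell$, induction on $l$ gives $\max_k\|u_k^{l+1}-u_k^l\|_{C^s}\le C_{l,s}(\sigma^2\ell)^{l+1}$ for every $s$. The residual of $u^{l+1}$ is $\sigma^2(\mathcal H(u^l_{k-1})-\mathcal H(u^{l+1}_{k-1}))$. Its $C^2$ norm is below $N^{-1}$ for a large fixed $l$, because $\sigma$ is a negative power of $N$. Rescaling only decreases derivatives, and $Q=\tilde Q$ along this trajectory. ∎

### C.2 The linear phase

The next lemma uses only that each $\pi_j$ is determined by the past.

**Lemma C.2.** *Let $E_j$ be sets determined by the generations before $j$, with $\pi_j\le C_0$ on $E_j$. Put*

$$
\tilde\xi_j=\varphi*\big(\mathbf 1_{E_j}(\hat\pi_j-\pi_j)\big),\qquad z_k=\sum_{j=0}^k\gamma_jM_{j,k}\tilde\xi_j .
$$

1. *For all $x$ and $r\ge1$, $\mathbb E[z_k](x)^r\le C_ra_k^r$. With probability at least $1-1/n$, $\|z_k\|_\infty\le C_1\ell a_k$ for all $k$.*
2. *For all $x$, $\mathbb E|(\Delta+\omega_*^2)z_k(x)|^2\le Ca_k^2/(1+t_k)$.*
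3. *If $E_0$ contains the ball $B(x,\ell^3-1)$ and $\pi_0\ge c_0$ there, then $z_k(x)$ and $Gz_k(x)$ have second moment at least $ca_k^2$.*

*Proof.* Let $t=t_k-t_j$. The radial maximum of $G$ is unique and nondegenerate. Therefore

$$
0\le M_{j,k}(\omega)\le e^{\beta t}e^{-ct\min\{1,(|\omega|-\omega_*)^2\}},
$$

and $M_{j,k}(\omega)\ge ce^{\beta t}$ when $\big||\omega|-\omega_*\big|\le(1+t)^{-1/2}$. In scheme (A), the lower bound uses $\sum\gamma_i^2<\infty$.

By Plancherel, $|H^\circ|_2^2=\sigma^d\sum_{\omega\in2\pi\sigma\mathbb Z^d}|\hat H(\omega)|^2$. We sum over shells of width $(1+t)^{-1/2}$, which is much larger than the mesh. If $H$ is a derivative of $M_{j,k}\varphi$ of order at most two, we obtain

$$
|H^\circ|_2^2\le Ce^{2\beta t}(1+t)^{-1/2},\qquad|H^\circ|_\infty\le\sigma^d\sum_\omega|\hat H(\omega)|\le Ce^{\beta t}. \tag{10}
$$

For $H=M_{j,k}\varphi$ and $H=GM_{j,k}\varphi$, the first bound has a matching lower bound. For $H=(\Delta+\omega_*^2)M_{j,k}\varphi$, it improves by a factor $(1+t)^{-1}$.

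(1) Since $1+t_k\le(1+t_j)(1+t_k-t_j)$,

$$
\frac1N\sum_j\gamma_j^2\frac{e^{2\beta(t_k-t_j)}}{\sqrt{1+t_k-t_j}}\le a_k^2\sum_j\gamma_j\sqrt{1+t_j}\,e^{-2\beta t_j}\le Ca_k^2 .
$$

Apply (8) successively to each generation, with $\theta=\pm\gamma_j/a_k$, which is allowed by (10). Every derivative $Z$ of $z_k$ at $x$, of order at most two, then satisfies $\mathbb Ee^{|Z|/a_k}\le C$. This gives the moment bounds. The uniform bound follows from a union bound over $k$ and a polynomial grid, since the derivatives of $z_k$ up to order three are deterministically bounded by a power of $n$.

(2) The summands of $z_k$ are orthogonal. Use (7) and repeat the last display with the improved form of (10).

(3) By orthogonality, it suffices to bound the variance (7) of the term $j=0$. By the exponential moment in Lemma A.3, the integral of $H^\circ(x-y)^2$ outside the ball is at most $N^Ce^{-\ell^3}$. So the first term of (7) is at least $ca_k^2$. By the total variation bound in Lemma A.3, the second term is at most $C\sigma^d\ell^{2d+1}a_k^2=o(a_k^2)$. ∎

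Until the end of Section C.4, let $E_j$ be the whole torus if $j\le\vartheta$, and empty otherwise, with $\vartheta$ as in Appendix B. Fix a small $\eta>0$, to be chosen in (12), such that $\sigma^2+N^{-1/2}\le N^{-2\eta}$. Let $k_1$ be the first $k$ with $a_k\ge N^{-\eta}$. Define

$$\Omega=\{\|z_k\|_\infty\le C_1\ell a_k\text{ for all }k\le k_1\},\qquad\text{so that}\quad\mathbb P(\Omega)\ge1-1/n .$$

**Proposition C.3 (Linear phase).** *On $\Omega$, we have $\vartheta>k_1$, and for $k\le k_1$,*

$$\|w_k-z_k\|_\infty\le N^{-\eta/2}a_k+C\sigma^2\ell,\qquad\|Q(\nu_k)\|_\infty\le N^{-\eta/2}a_k+C\sigma^2 .$$

*Proof.* Let $v_k=w_k-u_k$, so that $v_0=z_0$. For $k\le\vartheta$, Duhamel's formula gives

$$
v_k-z_k=\sum_{j=1}^k\gamma_jM_{j,k}\Big((1-\alpha)\big(Q(p+w_{j-1})-Q(p+u_{j-1})\big)-r_j\Big).
$$

Suppose that $\|v_j\|_\infty\le2C_1\ell a_j$ for all $j<k$. Then $\|w_j\|_\infty=o(1)$ for these $j$, so $k\le\vartheta$. By (2), the expression to which $M_{j,k}$ is applied has norm at most $C(\sigma+\ell a_j)\ell a_j+N^{-1}$. Lemma A.3 and (9) yield

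$$
\|v_k-z_k\|_\infty\le C\ell^{d+4}\big(\sigma+a_k+N^{-1/2}\big)a_k\le N^{-\eta/2}a_k .
$$

This closes the induction and proves the first bound. The second follows from $\|Q(\nu_k)\|_\infty\le C(\sigma+\ell a_k)^2$. ∎

### C.3 The quasi-linear phase

Let $k_2$ be the first $k$ with $a_k\ge1$. For large $n$, we have $t_{k_2}\le\ell/\beta$. By (9),

$$
e^{\beta(t_k-t_{k_1})}\le N^{2\eta}\quad\text{and}\quad\sigma\le N^{-\eta}\le Ca_k\qquad\text{for }k_1\le k\le k_2. \tag{11}
$$

We now fix the parameters, in this order. Let $L=L_0+\int d|A|$. Choose an integer $m\ge1$ with $(m+1)\beta>L$. Then choose $\eta>0$ so small that, for large $n$,

$$
N^{2L\eta/\beta}(\sigma^2+N^{-1/2})\le N^{-2\eta}. \tag{12}
$$

In Sections C.3 and C.4, the expectation in $\|\cdot\|_r$ includes the factor $\mathbf 1_\Omega$.

**Proposition C.4 (Quasi-linear phase).** *For $k_1\le k\le k_2$,*

$$\|w_k-z_k\|_1\le Ca_k^2+N^{-\eta/3}a_k,\qquad\|Q(\nu_k)\|_1\le Ca_k^2 .$$

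*Proof. Step 1: the first approximation.* Set $y_k^1=M_{k_1,k}w_{k_1}$. Then

$$y_k^1-z_k=M_{k_1,k}(w_{k_1}-z_{k_1})-\sum_{k_1<j\le k}\gamma_jM_{j,k}\tilde\xi_j .$$

By (8), $\|\tilde\xi_j\|_r\le C_rN^{-1/2}$. For each fixed $r$, Proposition C.3, Lemma A.3 and (9) give

$$
\|y_k^1-z_k\|_r\le C_r\ell^{d+1}e^{\beta(t_k-t_{k_1})}\big(N^{-\eta/2}a_{k_1}+\sigma^2\ell+N^{-1/2}\big)\le N^{-\eta/3}a_k. \tag{13}
$$

In particular $\|y_k^1\|_r\le C_ra_k$.

*Step 2: higher approximations.* Let $\mathcal N(y)=(1-\alpha)(\tilde Q(p+y)-\tilde Q(p))$. Set $y^0=0$ and

$$
y_k^{l+1}=y_k^1+\sum_{k_1<j\le k}\gamma_jM_{j,k}\,\mathcal N(y_{j-1}^l).
$$

We claim that for all fixed $l\ge1$ and $r\ge1$,

$$
\|y_k^l-y_k^{l-1}\|_r\le C_{l,r}a_k^l,\qquad\|\mathcal N(y_k^l)-\mathcal N(y_k^{l-1})\|_r\le C_{l,r}a_k^{l+1}. \tag{14}
$$

The first bound holds for $l=1$ by Step 1. Suppose that it holds up to order $l$, for every $r$. Since $a_k\le e^\beta$, all the approximations up to that order have norms at most $C_{l,r}a_k$. By (2), Hölder's inequality and (11),

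$$
\|\mathcal N(y_k^l)-\mathcal N(y_k^{l-1})\|_r\le C\big(\sigma+\|y_k^l\|_{2r}+\|y_k^{l-1}\|_{2r}\big)\|y_k^l-y_k^{l-1}\|_{2r}\le Ca_k^{l+1}.
$$

This is the second bound. Lemma A.3, (9) and (6) now give

$$
\|y_k^{l+1}-y_k^l\|_r\le Ca_k^{l+1}\sum_j\gamma_j(1+t_k-t_j)^{d+l+1}e^{-l\beta(t_k-t_j)}\le Ca_k^{l+1},
$$

which completes the induction.

*Step 3: comparison with the true loop.* We have $y^m_{k_1}=w_{k_1}$ and

$$y_k^m=(1-\gamma_k+\gamma_kA)y_{k-1}^m+\gamma_k\mathcal N(y_{k-1}^{m-1}).$$

Let $e_k=\|w_k-y_k^m\|_1$, and subtract this recursion from (5). We use (3) with exponent $m+1$, the bounds (14), the bound $\|\tilde Q(p)\|_\infty\le C\sigma^2$, and $\|\xi_k\|_1\le CN^{-1/2}$. None of these requires $w_k$ to be small. We obtain

$$
e_k\le(1+L\gamma_k)e_{k-1}+C\gamma_k\big(a_k^{m+1}+\sigma^2+N^{-1/2}\big).
$$

Iterating,

$$
e_k\le C\sum_{k_1<j\le k}\gamma_je^{L(t_k-t_j)}\big(a_j^{m+1}+\sigma^2+N^{-1/2}\big)\le Ca_k^{m+1}+CN^{-2\eta}\le Ca_k^2 .
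$$

The terms $a_j^{m+1}$ are summed using (9), (6) and $(m+1)\beta>L$. The other terms are summed using (11) and (12).

The first claim follows from this bound, (13) and (14). For the second, (3) and (2) give

$$\|Q(\nu_k)\|_1\le L_0e_k+C\|y^m_k\|_2^2+\|\tilde Q(p+y_k^m)\|_1\le Ca_k^2. \qquad ∎$$

### C.4 Combining the two phases

*Proof of Theorems 4.1 and 4.2.* By Propositions C.3 and C.4, for every $k\le k_2$,

$$
\|w_k-z_k\|_1+\|Q(\nu_k)\|_1\le Ca_k^2+2N^{-\eta/3}a_k+C\sigma^2\ell. \tag{15}
$$

The upper bound in Theorem 4.1 follows from (4), (15) and $\|z_k\|_1\le Ca_k$. The event $\Omega^c$ contributes at most $1/n\le Ca_k$.

For the lower bounds, let $Z$ be $z_k(x)$ or $Gz_k(x)$. Lemma C.2 gives $\mathbb EZ^2\ge ca_k^2$ and $\mathbb EZ^4\le Ca_k^4$. By Hölder's inequality, $\mathbb E|Z|\ge ca_k$. Also $\mathbb E|Z|\mathbf 1_{\Omega^c}\le Cn^{-1/2}a_k$. Hence, by (4) and (15), both $\mathbb E\,\mathrm{TV}(\mu_k,p)$ and $\mathbb E\langle|w_k|\rangle$ are at least

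$$c_2a_k-C_2a_k^2-C\sigma^2\ell .$$

Choose $\delta\le1$ with $C_2e^\beta\delta\le c_2/2$. Since $a_k\le e^\beta\delta$ for $k\le k_*$, both lower bounds follow. Solving $a_k\asymp\delta$ gives the formulas for $k_*$.

The last bound in Theorem 4.2 follows from (15) and part 2 of Lemma C.2. On $\Omega^c$ we use the deterministic bound $\langle[w_k]\rangle\le C$. ∎

### C.5 The late phase

*Proof of Theorem 4.3.* Fix $k$ and a point $x_0$, and let $\varepsilon=\ell^{-d-4}$. Let $B$ and $B'$ be the closed balls about $x_0$ of radii $\ell^3$ and $\ell^3-1$. Call generation $j$ *calm* if $[w_j]\le\varepsilon$ on $B$. We first show that

$$
\mathbb P(\text{generations }k+1,\dots,k+T+1\text{ are all calm})\le1-c. \tag{16}
$$

*Step 1: localization.* Suppose that generation $j$ is calm. Then $|\Phi-\mathrm{id}|\le1$ on $B$, so by Brouwer's theorem every point of $B'$ has a preimage in $B$. By Lemma A.2, $c_0\le\pi_{j+1}\le C_0$ on $B'$. Since $\Phi$ is injective, it sends no point outside $B$ into $B'$.

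Define the weighted norm $|f|_*=\sup_xe^{-\mathrm{dist}(x,x_0)/\ell}[f](x)$. With $E_{j+1}=B'$, we claim that

$$
|Q(\nu_j)-\tilde Q(\nu_j)|_*+|\xi_{j+1}-\tilde\xi_{j+1}|_*\le N^{-1}. \tag{17}
$$

Within distance $\ell^3/2$ of $x_0$, both differences integrate Gaussian tails at distance at least $\ell^3/3$ against measures of mass at most $C\sigma^{-d}$. Elsewhere, they are bounded by $C\sigma^{-d}$ and the weight is at most $e^{-\ell^2/2}$. This proves (17). If $\nu$ and $\nu'$ are both calm, splitting the convolution in (2) over $B$ and its complement gives in the same way

$$
|\tilde Q(\nu)-\tilde Q(\nu')|_*\le C\varepsilon|\nu-\nu'|_*+N^{-1}. \tag{18}
$$

Finally, for $i\le T$, the operator $A^i$ has norm at most $C\ell^de^{\beta i}$ for $|\cdot|_*$. To see this, split its kernel at radius $C'\ell$, with $C'$ large. Use the first bound of Lemma A.3 inside this radius and the second outside.

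*Step 2: two continuations.* Condition on all generations up to $k+1$. We may assume that the last of them is calm. Relabel it as $-1$, and run two independent continuations $\nu_i,\nu_i'$ for $0\le i<T$. In each, let $E_i=B'$ if the preceding generation is calm, and $E_i=\emptyset$ otherwise. Let $z_i,z_i'$ be the sums of Lemma C.2, and put $Z_i=z_i-z_i'$.

By that lemma and the Paley–Zygmund inequality, with probability at least $c$,

$$
|Z_{T-1}(x_0)|\ge ca_{T-1}\qquad\text{and}\qquad\|Z_i\|_\infty\le2C_1\ell a_i\ \text{ for all }i<T. \tag{19}
$$

Suppose that (19) holds and that both continuations stay calm. Let $D_i=\nu_i-\nu_i'$, so that $D_{-1}=0$. By (5), (17) and (18),

$$
|D_i-Z_i|_*\le C\ell^d\sum_{j=0}^ie^{\beta(i-j)}\big(\varepsilon|D_{j-1}|_*+N^{-1}\big).
$$

Using (9), induction gives $|D_i|_*\le3C_1\ell a_i$ and $|D_i-Z_i|_*\le C\ell^{d+3}\varepsilon a_i=Ca_i/\ell$. Thus $|D_{T-1}(x_0)|\ge ca_{T-1}/2$, which tends to infinity. But calmness implies $|D_{T-1}(x_0)|\le2\varepsilon$, a contradiction.

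So both continuations stay calm with probability at most $1-c$. They are conditionally independent and identically distributed, so (16) follows.

*Step 3: passing to total variation.* By (16), for every $x_0$,

$$\sum_{j=k+1}^{k+T+1}\mathbb E\sup_{B(x_0,\ell^3)}[w_j]\ge c\varepsilon .$$

Write $\varphi=\psi*\psi$, where $\psi$ is Gaussian with covariance $I/2$. In scheme (R),

$$w_j=\varphi*p-p+\psi*f_j,\qquad f_j=(1-\alpha)\,\psi*(\mu_{j-1}-p)+\psi*(\hat\pi_j-\pi_j).$$

The average over $x_0$ of $\sup_{B(x_0,\ell^3)}[\psi*f]$ is at most $C\ell^{3d}\langle|f|\rangle$. Averaging over $x_0$ and applying Lemma A.4, we obtain

$$
c\,\ell^{-d-4}\le C\ell^{3d}\sum_{j=k}^{k+T}\Big(\mathbb E\,\mathrm{TV}(\mu_j,p)+N^{-1/2}+\sigma^2\Big).
$$

The last two terms are polynomially small in $n$ and can be absorbed on the left. Dividing by $T+1\le C\ell$ proves the theorem. ∎
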